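# The Eigenvalue Barrier for Motif Detection in the Sum-of-Squares Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Javadi and Montanari studied a test for the presence of a motif $H$ in an Erdős–Rényi graph on $n$ vertices, based on a semidefinite relaxation of the quadratic assignment problem. They proved that it fails when the leading eigenvalue of $H$ is below a small multiple of $\sqrt n$. We ask how much of this barrier survives at higher levels of the sum-of-squares hierarchy. For motifs with at most $n^{1-\varepsilon}$ vertices, we show that it drops to $n^{1/4}$ and no further.

Our main result is a lower bound. With high probability, no fixed level can certify the absence of *any* graph with at most $n^{1-\varepsilon}$ vertices and maximum degree at most $n^{1/2-\varepsilon}$. This extends the planted clique lower bound, at fixed levels, to arbitrary topologies. It includes expanders with far more than $\sqrt n$ vertices, and motifs whose planting is revealed by counting edges. Unbalanced bicliques show that the exponents $1/2$ for the degree and $1/4$ for the eigenvalue are optimal.

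## 1 Introduction

Searching a network for a prescribed pattern, or motif, is an instance of the quadratic assignment problem. Given a graph $G$ on $[n]$ and a motif $H$ on $[k]$, one maximizes
$$\mathcal Q(y)=\sum_{i,j\in[k]}\ \sum_{a,b\in[n]}(\boldsymbol A_H)_{ij}(\boldsymbol A_G)_{ab}\,y_{ia}y_{jb}$$
subject to
$$y_{ia}^2=y_{ia},\qquad \sum_a y_{ia}=1,\qquad y_{ia}y_{ib}=0\ \ (a\ne b),\qquad y_{ia}y_{ja}=0\ \ (i\neq j).\tag{1.1}$$
The maximum $\mathsf{OPT}(G;H)$ equals $2e(H)$ exactly when $G$ contains a copy of $H$.

Javadi and Montanari [JM15] considered this problem in a statistical model. Under the null law $\mathbb P_{0,n}$, the graph $G$ is Erdős–Rényi with a fixed edge probability $q\in(0,1)$. Under $\mathbb P_{1,n}$, a copy of $H$ is added at a random position. Their test rejects the null when a semidefinite relaxation derived from [ZKRW98] has value at least $2e(H)$. They proved [JM15, Theorem 5] that it fails if
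$$\limsup_{n\to\infty}\frac{\lambda_1(\boldsymbol A_H)}{\sqrt n}<\frac14\sqrt{\frac q{1-q}}.\tag{1.2}$$
The standard way to strengthen such a relaxation is the sum-of-squares (SOS) hierarchy.

**Definition 1.1.** Let $D\ge2$. A *pseudo-expectation of level $D$* is a linear functional $\tilde{\mathbb E}$ on polynomials in $y$ of degree at most $2D$ with three properties. It satisfies $\tilde{\mathbb E}[1]=1$. It satisfies $\tilde{\mathbb E}[f^2]\ge0$ for $\deg f\le D$. It annihilates all multiples of the constraints (1.1) of degree at most $2D$.

We write $\mathsf{SOS}_D(G;H)$ for the maximum of $\tilde{\mathbb E}[\mathcal Q]$. Level $D$ *refutes* $H$ if $\mathsf{SOS}_D(G;H)<2e(H)$.

For each $i,j$, the numbers $\tilde{\mathbb E}[y_{ia}y_{jb}]$ form a probability distribution. Hence $\mathsf{OPT}\le\mathsf{SOS}_D\le 2e(H)$, with equality throughout under $\mathbb P_{1,n}$. The value of the relaxation therefore distinguishes the two laws only if level $D$ refutes $H$ under the null. The second moments of $\tilde{\mathbb E}$ are feasible for the program of [JM15], so every level is at least as strong as that program.

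Condition (1.2) makes no assumption on the topology of the motif. This suggests two questions.

- Does a small leading eigenvalue defeat every fixed level of the hierarchy, whatever the topology?
- If so, is the critical order still $\sqrt n$, as it is for cliques?

We answer both for motifs with at most $n^{1-\varepsilon}$ vertices.

1. Section 2 shows that no fixed level refutes any such motif of maximum degree at most $n^{1/2-\varepsilon}$.
2. Section 3 deduces that the eigenvalue barrier persists at every level, and that its exponent converges to $1/4$ as the level grows.
3. Section 4 describes the witness behind the lower bound, which is obtained from the Mayer expansion of a lattice gas.

Examples and proofs are in the appendices.

### 1.1 Related work

Barak, Hopkins, Kelner, Kothari, Moitra and Potechin [BHK+16] proved that low-degree SOS cannot refute cliques of size $n^{1/2-\varepsilon}$ in $G(n,1/2)$. Pang [Pan21] obtained this with an exact size constraint. Mosievskiy and Reyzin [MR26] treat disjoint cliques of total size below $\sqrt n$. The lower bounds for coloring [KM21, PX25] concern covers of the complement graph by cliques. These results allow the level to grow with $n$, which ours does not. However, they concern structures assembled from separate cliques of size below $\sqrt n$, and do not address a motif such as an expander on $n^{0.9}$ vertices. The lower bounds for graph isomorphism in [OWWZ14] use specially constructed pairs of graphs.

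Detection of arbitrary planted subgraphs has been analyzed through low-degree polynomials [YZZ24, EH25]. Refutation behaves differently: many motifs covered here are easy to detect. The usual pseudo-calibration method, which starts from a planted law that is hard to detect, is then unavailable for $\mathbb P_{1,n}$.

Buhai, Kothari and Steurer [BKS23] discovered that higher SOS levels improve on spectral certificates for unbalanced bicliques. Theorem 2 below is a short adaptation of their idea to the present program. We include it to show that our lower bound is tight.

The proof of the lower bound borrows several ideas. We cut diagrams at extreme minimum separators as in [BHK+16], and Lemma B.2 plays the role of their tradeoff lemma. We retain only diagrams connected to the roots, as in the connected truncation of Jones, Potechin, Rajendran, Tulsiani and Xu [JPR+21], who noted an analogy with cluster expansions. Here we use an actual cluster expansion, for which the factorization is exact. Related expansions of orthogonalized density fluctuations appear in kinetic theory [And02]. The cancellation in Lemma B.1 is inspired by Penrose's tree-graph identity [Pen67]. The new technical ingredient is the combination of Lemmas B.1 and B.2, which controls the collisions that arise when the motif is much larger than $\sqrt n$.

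### 1.2 Notations

We write $v(H)$, $e(H)$, $\Delta(H)$ and $\boldsymbol A_H$ for the number of vertices, number of edges, maximum degree and adjacency matrix of $H$. The norm of a matrix is its spectral norm. We set
$$\chi_{ab}=(\boldsymbol A_G)_{ab}/q-1\quad(a\neq b),\qquad\chi_{aa}=0.$$
"With high probability" refers to $\mathbb P_{0,n}$ as $n\to\infty$. Constants implicit in $O(\cdot)$ never depend on $n$, $G$ or $H$.

Given vertex sets $U,U'$ of a graph, a *separator* is a vertex set meeting every $U$–$U'$ path. Separators may intersect $U\cup U'$, and a vertex of $U\cap U'$ counts as a path.

## 2 Limits of the hierarchy

Our main theorem gives a condition for failure that involves only the size and maximum degree of the motif.

**Theorem 1.** *Fix $q\in(0,1)$, $\varepsilon\in(0,1/2)$ and $D\ge2$. With high probability,*
$$\mathsf{SOS}_D(G;H)=2e(H)$$
*simultaneously for all graphs $H$ such that*
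$$v(H)\le n^{1-\varepsilon},\qquad \Delta(H)\le n^{1/2-\varepsilon}.\tag{2.1}$$

**Remark 2.1.** The equality is exact, and so are the constraints (1.1). Since the statement is simultaneous, the motif may be chosen after seeing $G$.

**Remark 2.2.** Condition (2.1) allows $e(H)$ to be of order $n^{3/2-2\varepsilon}$. When $e(H)/n\to\infty$, the number of edges of $G$ strongly distinguishes the two laws [JM15, Theorem 7]. For these motifs, edge counting succeeds while the value of every fixed level is uninformative.

**Remark 2.3.** For regular motifs, $\lambda_1(\boldsymbol A_H)=\Delta(H)$. In this class the exponent $1/2$ in (1.2) therefore persists at all fixed levels. We do not know whether the size restriction in (2.1) can be removed.

## 3 The eigenvalue barrier

Irregular motifs can be refuted well below (1.2).

**Theorem 2.** *Fix $q\in(0,1)$ and an integer $\ell\ge1$. There is a constant $C$ such that, with high probability, level $2\ell$ refutes every $H$ on at most $n$ vertices that contains a biclique $K_{k_1,k_2}$ with*
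$$k_2>C\Big(\sqrt{n\log n}+n/k_1^{\ell}\Big).$$

To state the answer to our questions, call $\gamma$ a *barrier exponent* for level $D$ if the following holds for each $\varepsilon>0$. With high probability, level $D$ refutes no motif with $v(H)\le n^{1-\varepsilon}$ and $\lambda_1(\boldsymbol A_H)\le n^\gamma$. Let $\gamma_D$ be the supremum of the barrier exponents.

**Theorem 3.** *For every $q\in(0,1)$ and every even $D\geq 2$,*
$$\frac14\le\gamma_D\le\frac14+\frac1{2D}.$$
*In particular, $\lim_{D\to\infty}\gamma_D=1/4$.*

**Remark 3.1.** For the larger part of a biclique, the critical size is $\sqrt n$ even when the smaller part has only $n^{\varepsilon}$ vertices. This is the origin of the exponent $1/4$. The exact value of $\gamma_D$ at a given level remains open.

## 4 Construction of the witness

We first allow each vertex of the motif to have many images. Let $H$ satisfy (2.1), and put
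$$\eta=\varepsilon/3,\qquad \mu=n^\eta,\qquad z=\mu/n.$$
A *site* is an element of $\Omega=[k]\times[n]$. For sites $u=(i,a)$ and $v=(j,b)$, define
$$W_{uv}=\begin{cases}-1&\text{if }a=b,\\ (\boldsymbol A_H)_{ij}\,\chi_{ab}&\text{otherwise,}\end{cases}\qquad\qquad w(S)=\prod_{\{u,v\}\subseteq S,\ u\ne v}(1+W_{uv}).$$
A set $S\subseteq\Omega$ is *admissible* if $w(S)\neq0$, in which case $w(S)\ge1$. Equivalently, its sites occupy distinct vertices of $G$, and sites with labels adjacent in $H$ occupy vertices adjacent in $G$.

Consider polynomials in variables $(x_u)_{u\in\Omega}$, modulo $x_u^2=x_u$. Write
$$x_S=\prod_{u\in S}x_u,\qquad N_i=\sum_ax_{ia},\qquad \xi_i=1-N_i/\mu.$$
The next theorem provides a functional under which every vertex of $H$ has about $\mu$ images.

**Theorem 4.** *Fix an integer $R$. With high probability, for every $H$ satisfying (2.1), there is a linear functional $\mathcal E$ on these polynomials such that:*

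*(a) $\mathcal E[1]=1$, and $\mathcal E[f^2]\ge0$ whenever $\deg f\le R$.*

*(b) $\mathcal E[x_S]=0$ if $S$ is not admissible, and $\mathcal E[x_S]\ge z^{|S|}/2$ if $S$ is admissible and $|S|\le R$.*

*(c) $\mathcal E[x_S\,\xi_{i_1}\cdots\xi_{i_m}]=O(n^{-\eta m/2})$ whenever $|S|+m\le R$.*

The moments of $\mathcal E$ are truncated Mayer series for the lattice gas with weights $z^{|S|}w(S)$. We use these series only formally and make no claim about their convergence. To deduce Theorem 1, we select one image of each vertex by means of a polynomial approximation to $1/N_i$, and then correct the approximation error.

## Appendix A. Examples

**Example A.1.** Let $H$ be any fixed $d$-regular graph on $k\le n^{1-\varepsilon}$ vertices, with $\log n\ll d\le n^{1/2-\varepsilon}$. Hoeffding's inequality and a union bound over at most $n^k$ labelings give $\mathsf{OPT}=(q+o(1))\,2e(H)$ with high probability. By Theorem 1, every fixed level has integrality gap $1/q+o(1)$.

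**Example A.2.** Let $H$ be the hypercube on $k$ vertices, and take $q=1/8$. The expected number of copies is at most $(nk^{-3/2})^k$. For $n^{2/3+\varepsilon}\le k\le n^{1-\varepsilon}$, the hypercube is therefore absent with high probability, yet no fixed level refutes it.

**Example A.3.** Let $H$ be the $m$-th power of a cycle of length $k$, with $2m<k\le n^{1-\varepsilon}$. No fixed level refutes $H$ if $m\le n^{1/2-\varepsilon}$. If $m\ge n^{1/2+\varepsilon}$, then level 2 refutes it by Theorem 2, since $H\supseteq K_{m+1}$.

## Appendix B. Proofs: Cancellation of collisions

This appendix is purely combinatorial. Fix a finite set $V$ and subsets $U,U'$ of size $r\ge 1$. An edge set on $V$ is *linked* if every component meets $U\cup U'$ and there are $r$ vertex-disjoint $U$–$U'$ paths.

Let $\pi$ be a partition of $V$ into $|\pi|$ *blocks*. Let $E_\pi$ be the set of pairs lying in a common block, and let $E$ be an edge set disjoint from $E_\pi$. Define
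$$\mathsf m(\pi,E)=\sum_{F\subseteq E_\pi}(-1)^{|F|}\,\mathbb I\{E\cup F\text{ is linked}\}.$$
Our first lemma describes the cases in which this sum does not cancel.

**Lemma B.1.** *If $\mathsf m(\pi,E)\ne0$, there are closed intervals $[\alpha_v,\beta_v]$, $v\in V$, and $r$ disjoint $U$–$U'$ paths in $E\cup E_\pi$ such that:*

*(i) Intervals in the same block are disjoint, and intervals joined by an edge of $E$ intersect.*

*(ii) For each step $u\to v$ of a path, $\alpha_v=\beta_u$ if $uv\in E$, and $\alpha_v>\beta_u$ if $uv\in E_\pi$.*

*(iii) $\alpha_v=\beta_v$ for every vertex off the paths.*

*(iv) $E\cup E_\pi$ connects every vertex to $U$.*

*Proof.* For $F\subseteq E_\pi$, consider the polyhedron defined by
$$0\le\alpha_v\le\beta_v,\qquad \alpha_u=0\ \ (u\in U),\qquad \alpha_v\le\beta_u+\mathbb I\{uv\in F\}\ \ (uv\in E\cup F),$$
where the last constraint is imposed in both directions. It contains the origin. On this polyhedron, put
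$$\Phi=\sum_{v\in U'}\beta_v-\sum_{v\in V}(\beta_v-\alpha_v)=\sum_{v\notin U}\alpha_v-\sum_{u\notin U'}\beta_u .$$
Let $p(F)$, if it exists, be the point that lexicographically maximizes first $\Phi$, then $-\sum_v(\beta_v-\alpha_v)$, and then the coordinates in a fixed order.

We claim that $p(F)$ exists exactly when $E\cup F$ is linked. If it is linked, summing the constraints along $r$ disjoint paths gives $\Phi\le|F|$. The second objective is nonpositive. Once its value is fixed, all coordinates are bounded, because every vertex is connected to $U$. Thus all the successive maxima are attained.

Conversely, suppose that there is a separator $S$ with $|S|<r$. Add one to $\beta$ on $S$. Add one to both coordinates of each vertex outside $S$ that cannot be reached from $U$ while avoiding $S$. This preserves feasibility and increases $\Phi$ by $r-|S|$. If instead some component misses $U\cup U'$, translating its intervals to the right improves the lexicographic objective. This proves the claim.

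Suppose that, at $p(F)$, some pair in $E_\pi$ has intersecting intervals. Toggle the membership in $F$ of the first such pair, in a fixed order. Its two constraints hold strictly at $p(F)$. Adding them leaves the optimum unchanged. So does removing them, since a better point would give better points arbitrarily close to $p(F)$ along a segment. The toggle is therefore a sign-reversing involution on these sets $F$. Since $\mathsf m(\pi,E)\neq0$, some linked $E\cup F$ has no such pair. This gives (i) and (iv).

For this $F$, consider bijections $\psi:V\setminus U'\to V\setminus U$ such that $\psi(u)$ is equal or adjacent to $u$ in $E\cup F$. Give cost one to each step along $F$. By assignment duality, the minimum cost is the maximum of $\sum_{v\notin U}\alpha_v-\sum_{u\notin U'}\beta_u$ subject to $\alpha_v-\beta_u\le\operatorname{cost}(u,v)$ for all allowed steps.

Any solution of this dual program extends to our polyhedron with the same value: add a large constant to all its variables, set $\alpha=0$ on $U$, and take $\beta$ large on $U'$. Hence $p(F)$ is dual optimal. An optimal $\psi$ consists of $r$ disjoint $U$–$U'$ paths and some cycles, and the cycles can be replaced by fixed points at no extra cost. Complementary slackness now gives (ii) and (iii). ∎

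Call an edge of $E$ *single* if no other edge of $E$ joins the same two blocks. Let $\bar\Gamma$ be the graph on the blocks formed by the single edges. Let $\bar U,\bar U'$ be the sets of blocks meeting $U,U'$. We use three parameters:

- $s$ is the minimum size of a $\bar U$–$\bar U'$ separator in $\bar\Gamma$.
- $\kappa$ is the number of *floating* components of $\bar\Gamma$, meaning those that miss $\bar U\cup\bar U'$.
- $c$ is the number of components of $(V,E)$ that miss $U$.

**Lemma B.2.** *If there are intervals and paths satisfying (i)–(iv), then*
$$|V|-|\pi|+s\ \ge\ r+\kappa+c.\tag{B.1}$$

*Proof.* Call a component of $(V,E)$ *idle* if it contains no path vertex. We use induction on the number of idle components.

**No idle components.** Order each block according to its disjoint intervals, so that it has a first and a last vertex. Fix a minimum separator $S$ of $\bar\Gamma$. It contains no floating block. Give each block, and each of its vertices, the heights
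$$(h^-,h^+)=\begin{cases}(1,0)&\text{on }S,\\ (1,1)&\text{on blocks reachable from }\bar U\text{ in }\bar\Gamma-S,\\ (\tfrac12,\tfrac12)&\text{on floating components},\\ (0,0)&\text{elsewhere.}\end{cases}$$
Then $h^-=1$ on $U$, $h^+=0$ on $U'$, and $h^+(u)\le h^-(v)$ for each single edge $uv$.

Give each vertex three nonnegative credits:
$$\mathrm{in}(v)=(1-h^-(v))\,\mathbb I\{v\text{ not first}\},\qquad \mathrm{out}(v)=h^+(v)\,\mathbb I\{v\text{ not last}\},\qquad h^-(v)-h^+(v).$$
A block $B$ holds $|B|$ credits if $B\in S$, and $|B|-1$ otherwise. The total is the left side of (B.1).

Define the *surplus* of a path step $u\to v$ as $\mathrm{out}(u)+\mathrm{in}(v)+h^-(v)-h^+(u)$. The heights telescope from one to zero along each path, so
$$|V|-|\pi|+s\ \ge\ r+(\text{total surplus})+(\text{credits off the paths}).\tag{B.2}$$
The surplus takes the following values.

| | $v$ first | $v$ not first |
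|---|---|---|
| $u$ not last | $h^-(v)$ | $1$ |
| $u$ last | $h^-(v)-h^+(u)$ | $1-h^+(u)$ |

Suppose that $u$ is last and $v$ is first. Then $uv\in E$ by (ii), and this edge is single. Indeed, another edge $u'v'$ between the same blocks would give $\beta_{u'}\le\beta_u=\alpha_v\le\alpha_{v'}$ with at least one strict inequality, contradicting (i). All surpluses are therefore nonnegative.

Each component of $(V,E)$ missing $U$ is entered by a path through a step in $E_\pi$. By (ii), that step has surplus one. This contributes $c$ to (B.2).

Next let $K$ be the set of vertices in the blocks of a floating component, and let $X\subseteq K$ be the set on which $\alpha$ is smallest. Every vertex of $X$ is first in its block. There are two cases.

- *Some path meets $X$.* Let $v$ be its earliest vertex in $X$. Since $v\notin U$, it has a predecessor $u$. We have $\alpha_u\le\alpha_v$, so $u\notin K$. The edge $uv$ thus belongs to $E$ and is not single, so $u$ is not last. This step has surplus $h^-(v)=1/2$.
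- *No path meets $X$.* The intervals of $X$ are then points. Suppose that all vertices of $X$ form singleton blocks. By (i), every edge at such a vertex is single. Its other endpoint lies in $K$ and has no larger $\alpha$, so it lies in $X$. Then $X$ contains an idle component, which is excluded. Hence some $v\in X$ is not last, and contributes the off-path credit $\mathrm{out}(v)=1/2$.

Apply the same argument in reverse to the vertices of $K$ with largest $\beta$. It yields another $1/2$. This comes either from a step $u\to v$ with $u\in K$ last and $v$ not first, or from an off-path credit $\mathrm{in}(v)$ with $v\in K$.

The three kinds of steps we have used lie in different cells of the table, and each contribution determines its component. Nothing is counted twice, so (B.2) gives (B.1).

**Removing an idle component.** In $(V,E\cup E_\pi)$, contract each idle component to a point and all remaining vertices to one root. A non-root leaf of a spanning tree gives an idle component $C$ whose deletion preserves (i)–(iv). Use primes for the parameters after this deletion.

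By (i) and (iii), all intervals of $C$ are the same point, so its vertices lie in distinct blocks. Let $b\ge1$ of these blocks be *shared* with vertices outside $C$. Deleting $C$ lowers $|V|-|\pi|$ by $b$, and lowers $c$ by one. It remains to show that
$$s'-\kappa'\le s-\kappa+b-1.\tag{B.3}$$

Let $\bar\Gamma''$ be $\bar\Gamma$ with a clique added on the shared blocks. It contains $\bar\Gamma'$. Every deleted block has only single edges, and is therefore connected in $\bar\Gamma$ to a shared block. Consequently $s'\le s''$ and $\kappa'\ge\kappa''$.

Let $j$ of the shared blocks lie in floating components of $\bar\Gamma$. If $j=b$, then $s''=s$ and $\kappa''\ge\kappa-(b-1)$.

If $j<b$, then $\kappa''\ge\kappa-j$. A simple $\bar U$–$\bar U'$ path that uses new edges visits two distinct non-floating shared blocks: the start of its first new edge and the end of its last. Adding all but one of these $b-j$ blocks to a separator of $\bar\Gamma$ shows that $s''\le s+b-j-1$. In both cases (B.3) follows. ∎

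## Appendix C. Proofs: The lattice gas

We need one result from random matrix theory. Let $\Gamma$ be a simple graph with two lists $U,U'$, each consisting of distinct vertices. For a symmetric array $\zeta$, its *graph matrix* is
$$\boldsymbol M_\Gamma(\zeta)_{\boldsymbol a,\boldsymbol a'}=\sum_{\varphi}\ \prod_{uv\in E(\Gamma)}\zeta_{\varphi(u)\varphi(v)} .$$
The sum is over injections $\varphi:V(\Gamma)\to[n]$ with $\varphi(U)=\boldsymbol a$ and $\varphi(U')=\boldsymbol a'$.

**Theorem 5** ([AMP16]). *Let $s$ be the minimum size of a separator of $\Gamma$, and let $\iota$ be the number of isolated vertices outside $U\cup U'$. There is $C=C(\Gamma)$ such that, for independent uniform signs $(\zeta_{ab})_{a<b}$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\boldsymbol M_\Gamma(\zeta)\|\le (C\log(n/\delta))^C\,n^{(v(\Gamma)-s+\iota)/2}.$$

Since $|q\chi_{ab}|\le1$ and $\mathbb E\chi_{ab}=0$, we can couple $G$ with independent uniform signs that are conditionally independent given $G$ and satisfy $\mathbb E[\zeta_{ab}\mid G]=q\chi_{ab}$. By multilinearity, $\boldsymbol M_\Gamma(\chi)=q^{-e(\Gamma)}\mathbb E[\boldsymbol M_\Gamma(\zeta)\mid G]$. Integrating the tail bound and applying the inequalities of Jensen and Markov, we obtain, with high probability,
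$$\|\boldsymbol M_\Gamma(\chi)\|\le n^{(v(\Gamma)-s+\iota)/2+\eta}.\tag{C.1}$$
We will use (C.1) for finitely many $\Gamma$, determined by $R$ and $\varepsilon$. We work on the event that it holds for all of them. This event does not involve $H$.

### C.1 Diagrams

A *$(j,j')$-diagram* is a simple graph with lists $U,U'$ as above, of lengths $j,j'$, in which every component meets $U\cup U'$. The lists may overlap, and isomorphisms preserve them entrywise. For $\boldsymbol s\in\Omega^j$ and $\boldsymbol s'\in\Omega^{j'}$, let
$$\boldsymbol K_\Gamma(\boldsymbol s,\boldsymbol s')=\sum_{\substack{\sigma:V(\Gamma)\to\Omega\\ \sigma(U)=\boldsymbol s,\ \sigma(U')=\boldsymbol s'}}\ \prod_{uv\in E(\Gamma)}W_{\sigma(u)\sigma(v)}.$$
The maps $\sigma$ need not be injective. Gluing diagrams along lists therefore corresponds exactly to multiplying matrices.

**Lemma C.1.** *Fix $V$ and lists $U,U'$ of length $r\geq 1$, with $|V|=r+m$ and $m\ge1$. Summing over all linked edge sets on $V$,*
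$$z^m\Big\|\sum_{\Gamma\text{ linked}}\boldsymbol K_\Gamma\Big\|=O(n^{-\eta m}).$$
*The same bound holds if the $H$-coordinates of some vertices are prescribed in the sum over $\sigma$.*

*Proof.* Group the maps $\sigma$ by the partition $\pi$ that records equalities among their $G$-coordinates. Each edge inside a block has weight $-1$. Hence
$$\sum_{\Gamma\text{ linked}}\boldsymbol K_\Gamma=\sum_{\pi,E}\mathsf m(\pi,E)\ \boldsymbol B_E\otimes\boldsymbol M_{\pi,E}.$$
Here $\boldsymbol B_E$ counts homomorphisms $(V,E)\to H$ with given values on $U,U'$. The matrix $\boldsymbol M_{\pi,E}$ is the graph matrix, in the variables $\chi$, of the quotient multigraph.

Consider a term with $\mathsf m(\pi,E)\neq0$. Neither list has two vertices in one block, because an edge inside a list does not affect linkedness. Every power of $\chi_{ab}$ is an affine function of $\chi_{ab}$. Thus $\boldsymbol M_{\pi,E}$ is a bounded linear combination of graph matrices of simple graphs on the blocks, each containing $\bar\Gamma$. By (C.1),
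$$\|\boldsymbol M_{\pi,E}\|=O\big(n^{(|\pi|-s+\kappa)/2+\eta}\big).$$

Put $d=n^{1/2-\varepsilon}$, so that $\Delta(H)\le d$ and $k\le d\sqrt n$. Exploring $(V,E)$ from $U$ shows that the row sums of $\boldsymbol B_E$ are at most $d^{m-c}k^c\le d^mn^{c/2}$. Its column sums are at most $d^mn^{\tilde c/2}$, where $\tilde c$ counts the components missing $U'$. Therefore
$$\|\boldsymbol B_E\|\le d^mn^{(c+\tilde c)/4}.$$
Prescribing $H$-coordinates only decreases these row and column sums.

Apply Lemmas B.1 and B.2, once as stated and once with $U,U'$ exchanged. Averaging gives $|\pi|-s+\kappa+(c+\tilde c)/2\le m$. After multiplication by $z^m$, each term thus has norm
$$O\big((zd\sqrt n)^m n^\eta\big)=O(n^{-2\eta m+\eta})=O(n^{-\eta m}).$$
The number of terms is bounded. ∎

Let $t$ be a formal variable. For a class $\mathcal C$ of diagrams, define
$$[\mathcal C]=\sum_{\Gamma}\frac{(tz)^{v(\Gamma)}}{|\mathrm{Aut}\,\Gamma|}\boldsymbol K_\Gamma,$$
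where the sum is over isomorphism classes. Equivalently, one labels the vertices outside the lists and divides by the factorial of their number. Set
$$\rho=[\text{all }(j,0)\text{-diagrams}],\qquad \boldsymbol\Lambda_{jj'}=[\text{all }(j,j')\text{-diagrams}],\qquad \boldsymbol Q_r=[\text{linked }(r,r)\text{-diagrams}],$$
with $\rho(\varnothing)=\boldsymbol Q_0=1$.

These series are symmetric in the entries of each list. Membership in each class is unaffected by edges inside a list, so each entry carries the factor $\prod(1+W_{uv})$ over the pairs of that list. The entries therefore vanish unless each list enumerates an admissible set without repetition. From now on we index the matrices by admissible sets.

In $\boldsymbol\Lambda(I,J)$, only the overlap pattern of $U,U'$ that matches $I\cap J$ contributes. Any further identification is impossible, and a missing one produces a value of $\rho$ with a repeated site. Hence
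$$\boldsymbol\Lambda(I,J)=\rho(I\cup J).\tag{C.2}$$

**Lemma C.2.** *There are matrix power series $\boldsymbol L_{jr}$, $r\le j$, with $\boldsymbol L_{rr}=\mathbf I$, such that*
$$\boldsymbol\Lambda_{jj'}=\sum_{r\le\min(j,j')}\boldsymbol L_{jr}\boldsymbol Q_r\boldsymbol L_{j'r}^{\sf T}.$$

*Proof.* Call a $(j,r)$-diagram *left* if $U'$ is its unique minimum separator, $U'$ spans no edge, and every vertex outside $U'$ is joined to $U$ by a path avoiding $U'$. Let
$$\boldsymbol L_{jr}=(tz)^{-r}[\text{left }(j,r)\text{-diagrams}].$$
There is no such diagram if $j<r$. If $j=r$, then $U$ is also a minimum separator, so the diagram is edgeless with vertex set $U=U'$. This gives $\boldsymbol L_{rr}=\mathbf I$.

Let $\Gamma$ be a diagram whose minimum separators have size $r$. By a standard consequence of Menger's theorem (see [BHK+16]), there is a unique leftmost minimum separator $S$, which separates $U$ from every minimum separator. There is likewise a unique rightmost one, $S'$.

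The left piece of $\Gamma$ consists of $S$, the vertices reachable from $U$ while avoiding $S$, and the edges incident to these reachable vertices. It is a left diagram. Define the right piece symmetrically. Deleting both reachable sets leaves a middle piece with ends $S,S'$, which is linked by Menger's theorem.

Conversely, glue a left diagram, a linked diagram and a reversed left diagram along lists of length $r$. The result has $r$ disjoint paths, so both gluing sets are minimum separators. Uniqueness of the minimum separators of the outer pieces makes them leftmost and rightmost.

Thus diagrams with orderings of $S$ and $S'$ correspond bijectively to such triples, and the automorphism groups multiply. The $(r!)^2$ orderings cancel when the two intermediate sums over lists of sites are replaced by sums over sets. Only admissible sets contribute to those sums, because $\boldsymbol Q_r$ vanishes elsewhere. ∎

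### C.2 Proof of Theorem 4

We may assume that $R$ is a power of two. For a series $\boldsymbol X=\sum_mt^m\boldsymbol X_m$, write $\hat{\boldsymbol X}=\sum_{m\le T}\boldsymbol X_m$, where $T\ge 6R$ is a constant chosen below. Define
$$\mathcal E[x_S]=\hat\rho(S).$$

**Property (b).** Every coefficient of $\rho(S)$ vanishes for non-admissible $S$. An $(r,0)$-diagram can be viewed as a linked diagram with $U'=U$. Lemma C.1 therefore gives, coefficient by coefficient,
$$\rho(S)=(tz)^{|S|}\Big(w(S)+\sum_{m\ge1}t^m\,O(n^{-\eta m})\Big),\qquad \boldsymbol Q_r=(tz)^r\Big(\mathrm{diag}(w)+\sum_{m\ge1}t^m\,O(n^{-\eta m})\Big).\tag{C.3}$$
The second estimate is in spectral norm. Since $w\ge1$ on admissible sets, (b) follows.

**Property (a).** Restrict all matrices to admissible sets of size at most $R$. Lemma C.2 reads $\boldsymbol\Lambda=\boldsymbol L\boldsymbol Q\boldsymbol L^{\sf T}$. Here $\boldsymbol Q$ is block diagonal, and $\boldsymbol L$ is block lower triangular with identity diagonal blocks.

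Call a series *tame* if $\|\boldsymbol X_m\|=O(n^{C-\eta m})$ for each fixed $m$, with an exponent $C$ depending only on $R$. Sums and products of tame series are tame. By (C.2) and (C.3), both $\boldsymbol\Lambda$ and $\boldsymbol Q$ are tame. The Neumann series shows that $(tz)^r\boldsymbol Q_r^{-1}$ is tame as well. Induction on $r$ in the identity
$$\boldsymbol L_{jr}=\Big(\boldsymbol\Lambda_{jr}-\sum_{r'<r}\boldsymbol L_{jr'}\boldsymbol Q_{r'}\boldsymbol L_{rr'}^{\sf T}\Big)\boldsymbol Q_r^{-1}$$
then shows that $\boldsymbol L$ is tame.

Since $(\hat{\boldsymbol L}-\mathbf I)^{R+1}=0$, there is an exponent $C$, independent of $T$, such that for large $n$
$$\|\hat{\boldsymbol L}^{-1}\|=O(n^C),\qquad \hat{\boldsymbol Q}\succeq\tfrac12z^R\,\mathbf I,\qquad \|\hat{\boldsymbol\Lambda}-\hat{\boldsymbol L}\hat{\boldsymbol Q}\hat{\boldsymbol L}^{\sf T}\|=O(n^{C-\eta T}).$$
The last bound holds because the difference consists of boundedly many terms of order greater than $T$ in $t$. Choosing $T$ with $\eta T>3C+R$ gives $\hat{\boldsymbol\Lambda}\succ0$. By (C.2), this is the moment matrix of $\mathcal E$ with its zero rows and columns removed. This proves (a).

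**Property (c).** Fix $i$. Let $\Psi_j$ be the series of *connected* $(j,0)$-diagrams, summed over all lists $\boldsymbol s\in(\{i\}\times[n])^j$. Splitting a diagram into components gives
$$\sum_{\boldsymbol s}\rho(\boldsymbol s)=\sum_{\mathcal P}\prod_{B\in\mathcal P}\Psi_{|B|},\tag{C.4}$$
where $\mathcal P$ ranges over partitions of $[j]$. The truncation of the left side is the factorial moment $\mathcal E[N_i(N_i-1)\cdots(N_i-j+1)]$.

View a connected diagram as a linked $(1,1)$-diagram, with both lists equal to its first root and with the $H$-coordinates of the other roots prescribed. By Lemma C.1, the coefficient of $t^{1+m}$ in $\Psi_j$ is $O(\mu n^{-\eta m})$. Hence
$$\hat\Psi_j=\mu\,\mathbb I\{j=1\}+O(1).$$

Replacing the truncated products in (C.4) by products of truncations causes an error $O(n^{2\eta j-\eta T})$. Up to these errors, the factorial cumulants of $N_i$ are the $\hat\Psi_j$. The corresponding formal moment generating function of $N_i-\mu$ is
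$$\exp\Big(-\mu\theta+\sum_{j\ge1}\hat\Psi_j\frac{(e^\theta-1)^j}{j!}\Big)=\exp\Big(\mu(e^\theta-1-\theta)+\sum_{j\ge1}O(1)\,\theta^j\Big).$$
Its coefficient of $\theta^{2R}$ is $O(\mu^R)$. The truncation errors contribute $O(n^{6\eta R-\eta T})=O(1)$ to $\mathcal E[(N_i-\mu)^{2R}]$. Thus $\mathcal E[\xi_i^{2R}]=O(n^{-\eta R})$.

Finally, by (a) and repeated use of Cauchy–Schwarz,
$$|\mathcal E[f_1\cdots f_{2R}]|\le\prod_j\mathcal E[f_j^{2R}]^{1/(2R)}$$
for affine polynomials $f_j$. Taking each $f_j$ to be some $x_u$, some $\xi_i$, or $1$ proves (c). ∎

## Appendix D. Proofs: Limits of the hierarchy

For $S\subseteq[k]$, let $\mathcal L_S$ be the set of embeddings of $H[S]$ into $G$. Identifying a map with its graph, these are the maps $S\to[n]$ that form admissible sets of sites. Let $\mathcal L^*_S$ be the set of maps $S\to[n]\cup\{*\}$ that become embeddings when the vertices sent to $*$ are omitted. A map is *starred* if it takes the value $*$.

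With high probability, every set of boundedly many vertices of $G$ has a common neighbor. Given such a set, we can therefore find a *fresh* map $b:S\to[n]$, meaning an injection whose values are adjacent to each other and to all the given vertices.

We identify functions on finite sets with signed measures. The first lemma removes stars, using the cone construction familiar from topology.

**Lemma D.1.** *For $|S|\le2D$, one can assign to each $\tau\in\mathcal L_S^*$ a signed measure $\phi(\tau)$ on $\mathcal L_S$ with support size and total variation $O(1)$, so that:*

*(i) $\phi(\tau)=\delta_\tau$ if $\tau$ is not starred.*

*(ii) For $A\subseteq S$, the marginal of $\phi(\tau)$ on $A$ is $\phi(\tau|_A)$.*

*Proof.* Use induction on $|S|$. For starred $\tau$, choose $b$ fresh for all vertices occurring in the measures $\phi(\tau|_A)$, $A\subsetneq S$. Set
$$\phi(\tau)=\sum_{A\subsetneq S}(-1)^{|S\setminus A|+1}\ \phi(\tau|_A)\otimes\delta_{b|_{S\setminus A}}.$$
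This measure is supported on $\mathcal L_S$. When coordinate $i$ is summed out, the terms $A$ and $A\cup\{i\}$ cancel. Only $A=S\setminus\{i\}$ remains, which gives (ii). ∎

Call a measure on maps with domain $S$ *centered* if its marginals on all proper subsets of $S$ vanish. An example is
$$\square(\tau,\tau')=\bigotimes_{i\in S}(\delta_{\tau(i)}-\delta_{\tau'(i)}).$$
Expanding this product shows that, for any centered $\nu$ and any fixed $\tau'$,
$$\nu=\sum_\tau\nu(\tau)\,\square(\tau,\tau').\tag{D.1}$$

**Lemma D.2.** *If $|S|\le D$ and $f_S$ is centered and supported on $\mathcal L_S$, then*
$$\|f_S\|_\infty\le O(n^D)\,\max|\langle f_S,\square(\tau,\tau')\rangle|,$$
*where the maximum is over $\tau,\tau'\in\mathcal L_S$ such that $\tau\cup\tau'$ is admissible.*

*Proof.* Apply (D.1) with $\tau'\equiv *$, and then apply $\phi$, extended linearly. This gives
$$f_S=\sum_\tau f_S(\tau)\,\phi(\square(\tau,*)).$$
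Each measure $\phi(\square(\tau,*))$ is centered, with support size and total variation $O(1)$. Apply (D.1) to it, with $\tau'$ fresh for its support. We obtain $f_S$ as a combination of measures $\square(\tau,\tau')$ of the required kind, with coefficients of total absolute value $O(n^D\|f_S\|_\infty)$. Now take the inner product with $f_S$, and use $\|f_S\|_\infty^2\le\langle f_S,f_S\rangle$. ∎

### D.1 Proof of Theorem 1

In this proof $C$ denotes exponents that depend only on $D$. We choose an integer $\ell$ large in terms of $D$ and $\eta$. We then take $\mathcal E$ from Theorem 4, with $R$ large in terms of $D$ and $\ell$.

**Selecting one image.** Define the polynomials
$$g_i=\frac1\mu\sum_{j=0}^{2\ell}\xi_i^j,\qquad p_{ia}=x_{ia}g_i,\qquad p_{i*}=\xi_i^{2\ell+1},\qquad p_\tau=\prod_{i\in S}p_{i\tau(i)}.$$
Since $N_i=\mu(1-\xi_i)$, we have the exact identity $\sum_{a\in[n]\cup\{*\}}p_{ia}=1$. Moreover,
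$$2\mu g_i=1+\xi_i^{2\ell}+\sum_{j<\ell}\xi_i^{2j}(1+\xi_i)^2.\tag{D.2}$$
By Theorem 4(c), a product of at most $4D$ factors of the form $x_u$, $p_{ia}$ or $p_{i*}$ has $\mathcal E$-value $O(1)$. Its value is $O(n^{-\eta\ell})$ if some factor is starred.

For $|S|\le2D$, put $\nu^*_S(\tau)=\mathcal E[p_\tau]$. These signed measures have mass one and consistent marginals. They are supported on $\mathcal L^*_S$ by Theorem 4(b). By Lemma D.1, the measures $\nu_S=\phi(\nu_S^*)$ are also consistent, are supported on $\mathcal L_S$, and satisfy
$$\|\nu_S-\nu_S^*\|_1\le n^{C-\eta\ell}.\tag{D.3}$$

Define $\tilde{\mathbb E}$ of a monomial to be $\nu_S(\tau)$ if its set of variables is some $\tau\in\mathcal L_S$, and zero otherwise. Consistency shows that $\tilde{\mathbb E}[1]=1$ and that the constraints (1.1) hold exactly. The support property gives $\tilde{\mathbb E}[\mathcal Q]=2e(H)$. It remains to prove positivity.

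**Reducing to centered coefficients.** Let $\deg f\le D$. Without changing $\tilde{\mathbb E}[f^2]$, we can write
$$f=\sum_{|S|\le D}\ \sum_{\tau\in\mathcal L_S}f_S(\tau)\,y_\tau ,\qquad y_\tau=\prod_{i\in S}y_{i\tau(i)}.$$
The orthogonal complement of the centered functions on $\mathcal L_S$ is spanned by functions that ignore one coordinate. By consistency, such a function can be moved to a smaller set $S$ without changing $\tilde{\mathbb E}[f^2]$. Working downward in $|S|$, we may thus assume that every $f_S$ is centered. Let $\|f\|=\max_S\|f_S\|_\infty$.

**Positivity.** Extend each $f_S$ by zero, and regard $f=\sum_Sf_S$ as a function on $([n]\cup\{*\})^k$. For any vector $p$ whose entries sum to one,
$$\mathrm{diag}(p)=pp^{\sf T}+\frac12\sum_{a,b}p_ap_b(\delta_a-\delta_b)(\delta_a-\delta_b)^{\sf T}.$$
Tensoring this identity over the vectors $p_i=(p_{ia})_a$ gives a polynomial form of the Hoeffding decomposition:
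$$\Big\langle f^2,\bigotimes_ip_i\Big\rangle=\sum_{|S|\le D}2^{-|S|}\sum_{\tau,\tau':S\to[n]\cup\{*\}}p_\tau p_{\tau'}\,(\partial_{\tau,\tau'}f)^2,\tag{D.4}$$
where
$$\partial_{\tau,\tau'}f=\Big\langle f,\ \square(\tau,\tau')\otimes\bigotimes_{i\notin S}p_i\Big\rangle .$$
Only the functions $f_{S'}$ with $S'\supseteq S$ contribute to $\partial_{\tau,\tau'}f$. In particular, sets with $|S|>D$ do not appear.

Apply $\mathcal E$ to (D.4). By (D.3), the left side is within $n^{C-\eta\ell}\|f\|^2$ of $\tilde{\mathbb E}[f^2]$. The terms on the right in which $\tau$ or $\tau'$ is starred have total absolute value at most $n^{C-\eta\ell}\|f\|^2$. If $Z$ denotes the sum of the remaining terms, then
$$\tilde{\mathbb E}[f^2]\ge Z-n^{C-\eta\ell}\|f\|^2.\tag{D.5}$$

For unstarred maps, $p_\tau p_{\tau'}=x_{\tau\cup\tau'}\prod_{i\in S}g_i^2$. By (D.2), the polynomial $\prod_{i\in S} g_i^2-(2\mu)^{-2|S|}$ is a sum of squares. Theorem 4(a) and Cauchy–Schwarz give
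$$\mathcal E\big[p_\tau p_{\tau'}(\partial_{\tau,\tau'}f)^2\big]\ \ge\ (2\mu)^{-2|S|}\,\big(\mathcal E[x_{\tau\cup\tau'}\,\partial_{\tau,\tau'}f]\big)^2 .$$
So every term of $Z$ is nonnegative, and $|\mathcal E[x_{\tau\cup\tau'}\partial_{\tau,\tau'}f]|\le n^C\sqrt Z$. On the other hand, separating the contribution of $f_S$ gives
$$\Big|\mathcal E[x_{\tau\cup\tau'}\,\partial_{\tau,\tau'}f]-\mathcal E[x_{\tau\cup\tau'}]\,\langle f_S,\square(\tau,\tau')\rangle\Big|\le n^C\max_{S'\supsetneq S}\|f_{S'}\|_\infty .$$
When $\tau\cup\tau'$ is admissible, $\mathcal E[x_{\tau\cup\tau'}]\ge z^{2D}/2$ by Theorem 4(b). Lemma D.2 therefore yields
$$\|f_S\|_\infty\le n^C\Big(\sqrt Z+\max_{S'\supsetneq S}\|f_{S'}\|_\infty\Big).$$
Downward induction on $|S|$ gives $Z\ge n^{-C}\|f\|^2$.

None of the exponents $C$ depends on $\ell$. For $\ell$ large enough, (D.5) thus shows that $\tilde{\mathbb E}[f^2]\ge0$ for all large $n$. The events and constants used are uniform over $H$, which completes the proof. ∎

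## Appendix E. Proofs: The eigenvalue barrier

### E.1 Proof of Theorem 2

Consider a tuple $(a_1,\dots,a_{2\ell})$ in which some vertex occurs exactly once. For $b$ outside the tuple, the products $\prod_j\chi_{a_jb}$ are independent, bounded and centered. By Hoeffding's inequality and a union bound, with high probability all such tuples satisfy
$$\Big|\sum_b\prod_j\chi_{a_jb}\Big|=O(\sqrt{n\log n}).\tag{E.1}$$
For every other tuple, the sum is $O(n)$.

Suppose that a pseudo-expectation of level $2\ell$ attains the value $2e(H)$. Then $\tilde{\mathbb E}[y_{ia}y_{jb}]=0$ whenever $ij\in E(H)$ and $ab\notin E(G)$. By Cauchy–Schwarz, this remains true after multiplication by any polynomial of degree at most $2\ell$.

Let $I,J$ be the parts of the biclique, of sizes $k_1,k_2$. Put
$$X_b=\sum_{i\in I}\sum_a\chi_{ab}\,y_{ia},\qquad Y_b=\sum_{j\in J}y_{jb}.$$
The polynomial $1-Y_b$ is idempotent modulo (1.1), so $\tilde{\mathbb E}[(1-Y_b)X_b^{2\ell}]\ge0$. Hence
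$$\sum_b\tilde{\mathbb E}[X_b^{2\ell}]\ \ge\ \sum_b\tilde{\mathbb E}[Y_bX_b^{2\ell}]=k_2\,k_1^{2\ell}\Big(\frac{1-q}q\Big)^{2\ell}.$$

Now expand the left side over $(i_1,\dots,i_{2\ell})\in I^{2\ell}$. For each such tuple, the numbers $\tilde{\mathbb E}[\prod_jy_{i_ja_j}]$ form a probability distribution on tuples $(a_j)$ with the same pattern of equalities. Only $O(k_1^\ell)$ tuples $(i_j)$ have no entry occurring exactly once. By (E.1),
$$\sum_b\tilde{\mathbb E}[X_b^{2\ell}]=O\big(k_1^{2\ell}\sqrt{n\log n}+k_1^\ell n\big).$$
Comparing the two bounds gives $k_2=O(\sqrt{n\log n}+n/k_1^\ell)$, as required. ∎

### E.2 Proof of Theorem 3

Every graph $H$ contains a star with $\Delta(H)$ leaves, so $\Delta(H)\le\lambda_1(\boldsymbol A_H)^2$. By Theorem 1, every $\gamma<1/4$ is therefore a barrier exponent.

For the upper bound, take $H=K_{k_1,k_2}$ with $k_1=\lceil n^{1/D}\rceil$ and $k_2=\lceil\sqrt n\log n\rceil$. By Theorem 2 with $\ell=D/2$, level $D$ refutes $H$ with high probability. This motif has $n^{1/2+o(1)}$ vertices, and
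$$\lambda_1(\boldsymbol A_H)=\sqrt{k_1k_2}=n^{1/4+1/(2D)+o(1)}.$$
Finally, $\gamma_D$ is nonincreasing in $D$, so its limit is $1/4$. ∎
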